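# Staffing Call Centers for a Whole Day Under Evolving Forecasts: A Binary-Tree Approach to the Fluid Planning Problem

Claude

*Autonomous unpublished manuscript*

We study a multi-skill call center whose abandonment targets are measured over a whole day and whose arrival rates are revealed as the day unfolds. We use a fluid model and assume that no rate exceeds a fixed multiple of its class's reference rate. The staffing problem has one stage per time interval and one state variable per class, and the standard complexity bounds are exponential in one of the two. We show that random scenario trees with only *two* children per node, and with depth logarithmic in the number of classes, are accurate.

For every fixed ε > 0 this gives two randomized algorithms that are polynomial in the numbers of classes, pools, shifts and intervals. The first handles a Conditional Value at Risk constraint on the worst-served class, for any forecast that can be simulated conditionally on the past. The second handles the joint chance constraint, at an added risk of ε, for Gaussian forecasts with arbitrary correlations that obey the rate bound with high probability. Each returns a schedule costing no more than the optimum and a non-anticipative routing rule, with the targets relaxed by ε. For general forecasts the chance-constrained problem is NP-hard at this accuracy, but quasi-polynomially many scenarios suffice.

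## 1 Introduction

A call center schedules its agents before it knows the demand, and it is often judged on daily figures. Gurvich, Luedtke and Tezcan [13] proposed minimizing staffing cost while requiring that all classes meet their targets on a fraction 1 − δ of days. Their main tool is a fluid model, the Random Static Planning Problem (RSPP), from which they extract a small set of scenarios with known rates.

They identify two limits of the approach. It is suited to a moderate number of classes. It also treats a single interval, or a day whose uncertainty is one random volume per class. The question behind both limits is whether a manageable set of scenarios can represent an entire uncertain day in a large network.

The difficulty is one of information. The class that should be favored in the morning depends on which class will suffer in the afternoon, and the router does not yet know that. With $I$ classes and $T$ intervals, the planning problem has $T$ stages and an $I$-dimensional state in addition to the forecast history. Dynamic programming on a grid is exponential in $I$. The usual guarantees for sampled scenario trees are exponential in $T$.

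We remove both exponential dependencies, under the assumption that rates are at most $W$ times their reference levels. The tolerance ε is a fraction of each class's own reference volume, so small classes are protected as well as large ones.

1. **Binary trees suffice.** Under a Conditional Value at Risk (CVaR) criterion, a random binary tree of depth $B$ has bias $O(W\sqrt{\log(I/\delta)/B})$, for every forecast process and every $T$ (Theorem 5.1). For fixed $W$ and ε, one linear program of polynomial size therefore solves the staffing problem to tolerance ε (Theorem 5.2). The CVaR formulation was suggested in [13] for future study.

2. **Gaussian chance constraints admit a polynomial-time approximation scheme.** For Gaussian forecasts that obey the rate bound with high probability, a convex program on such trees handles the joint chance constraint itself. The tolerance is ε in the targets and ε in the risk (Theorem 6.1).

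3. **General chance constraints need few scenarios.** For arbitrary forecasts the same guarantee is NP-hard to achieve (Proposition 7.1). It is nevertheless achieved by one mixed-integer program on a tree of quasi-polynomial size (Theorem 7.2).

These are complexity results for the fluid problem. The exponents grow with $W/\varepsilon$, and we do not analyze queueing fluctuations.

Section 2 gives two motivating examples and §3 reviews earlier work. The model is in §4, the three results are in §§5–7, and §8 lists open questions. Proofs are in the e-companion.

## 2 Two obstacles to a static formulation

One could treat the whole day as a single scenario and apply the RSPP to it. This fails in two ways.

**The static problem sees the future.** Take two classes, one pool that serves both at rate 1, and one shift that covers two intervals. The morning rates are (1, 1). The afternoon rates are (4, 0) or (0, 4), with equal probability. Each class may lose half its daily calls, and δ < 1/2.

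The busy class must receive 5/2 units of service and the other class 1/2. If the afternoon is known, $x=3/2$ agents suffice. Otherwise each class must receive at least $5/2-x$ in the morning, which forces $x\ge5/3$.

**The staffing frontier is too large.** A frontier in the sense of [13] is a set of points such that, with probability 1 − δ, one of them dominates the demand. Let all $IT$ rates be independent and equal to 0 or 1 with equal probability. Let one pool serve every class at rate 1, with no losses allowed.

Then $I/2+O(\sqrt{I\log(T/\delta)})$ agents are enough. However, a point that even $3I/4$ agents can serve has at least $IT/4$ entries below 1. A frontier of such points needs at least $(1-\delta)2^{IT/4}$ members.

## 3 Related Literature

Several papers extend call-center planning toward forecast updates or day-long constraints. Gans et al. [10] and Chan et al. [8] allow a second stage in which staffing is corrected. Excoffier et al. [9] impose a joint chance constraint across periods. Ata and Kaşıkaralar [1] give a computational method for dynamic scheduling with many classes. Our concern is a worst-case guarantee when both the classes and the stages are numerous.

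For one stage, sample-size bounds for chance constraints are due to Luedtke and Ahmed [19]. For many stages, the bounds of Shapiro and Nemirovski [22], Swamy and Shmoys [23] and Kearns et al. [15] are exponential in the horizon. Standard bounds for cutting-plane methods are exponential in the state dimension; see the survey [16]. Halman and Nannicini [14] obtain a fully polynomial scheme for a scalar state.

Closest to §5 are recursive simulation methods that avoid exponential dependence on the horizon. These include Goldberg and Chen [11] for optimal stopping, Cetin et al. [7] for online packing, and Zhang and Jaillet [26] for convex programs. As we understand these bounds, they control an aggregate or Euclidean error, and making the error small for every class puts a power of $I$ in the exponent. We obtain $\log I$, by solving an ordinary scenario-tree program.

Closest to §6 is Vinod and Oishi [25]. They prove log-concavity of the optimal success probability for linear systems and compute open-loop lower bounds. Guigues and Henrion [12] treat dynamic joint chance constraints using linear decision rules. We know of no earlier polynomial-time scheme that competes with all non-anticipative rules in our setting.

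Several ingredients are borrowed:

- The bound on the variation of a martingale of probabilities is essentially Neyman's [20], and comparison with an independent copy is the usual symmetrization device.
- Expressing a Gaussian probability through the energy of a drift comes from Boué and Dupuis [5], Borell [4] and Lehec [18]. We also use Talagrand's transport inequality [24].
- The tracking rule in §7 is an exponential-weights form of Blackwell approachability [3], and the sampling argument there follows [15].
- Our trees are information relaxations in the sense of [6].

The new step is to use the variation bound *on the sampled tree* to control how much that tree overfits.

## 4 Network model and problem formulation

There are $I$ classes, $J$ pools, $T$ intervals of equal length and $S$ shift types. A schedule is a vector $x\in[0,U]^S$ with cost $c\cdot x$, where $c>0$. It puts $N_{jt}(x)=\sum_sA_{jts}x_s$ agents in pool $j$ during interval $t$, where $A\ge0$. Pool $j$ serves class $i$ at rate $\mu_{ij}\ge0$. The skill graph is arbitrary.

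The class-$i$ arrival rate in interval $t$ is $\Lambda_{it}$. We divide $\Lambda_{it}$ and $\mu_{ij}$ by a reference rate for class $i$, typically its forecast daily average.

**Assumption 4.1 (bounded peaks).** There is a known $W\ge1$ with $0\le\Lambda_{it}\le W$ for all $i,t$.

**Forecasts.** Let $\mathcal F_t$ be the information available in interval $t$. It includes the current rates and may include other signals. We assume a simulator that, given any partial history, samples the rest of the day from its conditional law. No independence or Markov property is required.

**Routing.** A routing rule chooses a capacity $y_{it}\ge0$ for each class, using $\mathcal F_t$ and independent randomization. The choice must satisfy

$$y_{it}\le\sum_j\mu_{ij}\nu_{ijt},\qquad\sum_i\nu_{ijt}\le N_{jt}(x)\qquad\text{for some }\nu\ge0. \tag{1}$$

Let $Y_t(x)$ be the convex set of such vectors that lie in $[0,W]^I$. Under Assumption 4.1 the cap at $W$ loses nothing.

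The sets $Y_t(x)$ increase with $x$. Put $L=\max\{1,\max_{i,t}\sum_{j,s}\mu_{ij}A_{jts}\}$. Scaling down each pool's allocation proportionally shows that

$$\text{each }y\in Y_t(x)\text{ is within }L\|x-x'\|_\infty\text{ of }Y_t(x')\text{ in the sup norm.} \tag{2}$$

**Quality-of-Service constraints.** Demand above capacity abandons. For targets $\alpha_i\in[0,1]$, define

$$X_i=\frac1T\sum_{t}\big[(\Lambda_{it}-y_{it})^+-\alpha_i\Lambda_{it}\big],\qquad G=\max_iX_i. \tag{3}$$

Thus $G\le0$ says that every class meets its daily target. The relaxed condition $G\le\varepsilon$ lets each class lose an additional fraction ε of its reference daily volume.

**The staffing problems.** We consider

$$z^*=\inf\{c\cdot x:\ \mathbb P(G\le0)\ge1-\delta\text{ under some routing rule}\}, \tag{4}$$

$$z^{\rm C}=\inf\{c\cdot x:\ \mathrm{CVaR}_\delta(G)\le0\text{ under some routing rule}\}. \tag{5}$$

Here $\mathrm{CVaR}_\delta(G)=\min_\tau\{\tau+\mathbb E(G-\tau)^+/\delta\}$ is the mean of $G$ over the worst fraction δ of days [21]. The bound $\mathrm{CVaR}_\delta(G)\le\varepsilon$ implies $\mathbb P(G\le\varepsilon)\ge1-\delta$.

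Throughout, $\delta,\varepsilon,\beta\in(0,1/2]$, and the problem under discussion is assumed feasible. A simulator call counts as one step. We describe convex programs as solved exactly. Their values are Lipschitz in the sampled data and in $x$, so rounding to polynomially many bits can be absorbed by slightly enlarging the sampling parameters.

Splitting each interval into equal parts, with unchanged rates and information, changes neither problem. Indeed, by convexity we can average the decisions over the parts without increasing $G$. We use this to make $T$ divisible by any chosen integer.

**Outline of the solution procedure.** We first optimize a common schedule over several sampled trees. During the day, we embed the observed history in fresh random trees, solve them, and average what they prescribe for that history.

## 5 Binary trees and the CVaR formulation

### 5.1 The tree problem

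Divide the day into $B$ consecutive blocks, each containing at most $2T/B$ intervals. A *random tree* $\mathcal T$ has the empty history at its root. Each node at level $b-1$ has two children, which are conditionally independent continuations of its history through block $b$. Each of the $2^B$ leaves is a complete day.

A *tree plan* assigns to each level-$b$ node a decision in $Y_t(x)$ for each interval $t$ of block $b$. The plan may depend on the entire tree. Define

$$F(x,\tau;\mathcal T)=\min_{\text{tree plans}}\Big\{\tau+\frac1{\delta\,2^B}\sum_{\text{leaves}}(G-\tau)^+\Big\},\qquad f(x,\tau)=\mathbb EF(x,\tau;\mathcal T). \tag{6}$$

The minimization is a linear program. Fix a measurable choice of optimal plan for each tree.

To obtain a routing rule, mark a uniformly random leaf, independently of $\mathcal T$. The marked leaf has the law of the real day, and we identify the two. Let $y^{\mathcal T}_t$ be the plan's decision along the marked path. The *averaged rule* is

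$$\bar y_t=\mathbb E[y_t^{\mathcal T}\mid\mathcal F_t]. \tag{7}$$

It is non-anticipative, and it lies in $Y_t(x)$ by convexity.

**Theorem 5.1.** *Under Assumption 4.1, for every schedule $x$,*

$$\min_{|\tau|\le W}f(x,\tau)\le\inf_{\text{routing rules}}\mathrm{CVaR}_\delta(G).$$

*Conversely, for every τ the averaged rule satisfies*

$$\mathrm{CVaR}_\delta(G)\le f(x,\tau)+4W\sqrt{\frac{2\ln(I/\delta)}B}.$$

Two samples cannot estimate a conditional distribution, so the theorem calls for an explanation. All that the router needs to predict is which class will end the day worst off. At each node, the two subtrees give independent predictions of that class. If they agree, both are close to the truth. If they disagree, stepping into one of them reveals information about the class. Only about $\ln(I/\delta)$ units of such information exist, so the subtrees must nearly agree at most levels.

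### 5.2 A polynomial-time scheme

Sample $M$ independent trees and solve the linear program

$$\min\Big\{c\cdot x:\ \frac1M\sum_{m=1}^MF(x,\tau;\mathcal T_m)\le\frac\varepsilon4,\ \ x\in[0,U]^S,\ |\tau|\le W\Big\}. \tag{8}$$

During the day, estimate (7) by an average of $R$ independent samples. To draw one, complete the observed day by simulation and place it at a uniformly random leaf. Then grow the rest of the tree from its prefixes and solve (6).

**Theorem 5.2.** *Under Assumption 4.1, one can choose $B,M,R$ so that, with probability at least $1-\beta$, problem (8) returns a schedule $\hat x$ with $c\cdot\hat x\le z^{\rm C}$ and the resulting rule has $\mathrm{CVaR}_\delta(G)\le\varepsilon$. Problem (8) uses*

$$(I/\delta)^{O(W^2/\varepsilon^2)}\big(S\log(2+LU)+\log(1/\beta)\big)$$

*simulated days. For fixed $W$ and ε, the schedule and each routing decision are computed in time polynomial in the input size, $1/\delta$ and $\log(1/\beta)$.*

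## 6 The chance constraint under Gaussian forecasts

Let $\xi\in\mathbb R^d$ be standard normal. Let $\mathcal F_t$ be generated by its first $d_t$ coordinates, where $d_1\le\dots\le d_T=d$. Suppose that

$$\Lambda_{it}=\lambda_{it}+\gamma_{it}\cdot\xi, \tag{9}$$

where $\gamma_{it}$ is supported on the first $d_t$ coordinates. Any jointly Gaussian rates and signals have such a representation. Gaussian rates are unbounded, so we replace Assumption 4.1 by

$$\mathbb P(0\le\Lambda_{it}\le W\text{ for all }i,t)\ge1-\varepsilon/4, \tag{10}$$

still with $W\ge1$. Formula (3) is used on all days, and the competing rules in (4) are not capped at $W$.

**Theorem 6.1.** *Fix $W$ and ε. For forecasts satisfying (9) and (10), a randomized algorithm returns, with probability at least $1-\beta$, a schedule $\hat x$ and a routing rule such that*

$$c\cdot\hat x\le z^*,\qquad\mathbb P(G\le\varepsilon)\ge1-\delta-\varepsilon.$$

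*The schedule and each routing decision are computed in time polynomial in the input size and $\log(1/\beta)$.*

The algorithm never selects days to discard. Instead, a tree plan may shift the forecast error from ξ to $\xi+u$ at a cost of $|u|^2/2$, where $|\cdot|$ is the Euclidean norm. With $K=\varepsilon^{-1}\ln(4/\varepsilon)$, define

$$H(x;\mathcal T)=\min_{y,u}\ \frac1{2^B}\sum_{\text{leaves}}\Big[K\,G^+(\xi+u,y)+\tfrac12|u|^2\Big]. \tag{11}$$

Each $u_l$ is attached to the node at which $\xi_l$ is revealed. This is a convex quadratic program. The chance constraint becomes a budget of about $-\ln(1-\delta)$ on its expected value. During the day, the router subtracts the averaged shift from the observed errors and applies the averaged plan to the result.

The proof uses trees with $(I+1)^{O(W^2\varepsilon^{-4}\log^2(1/\varepsilon))}$ leaves, times a factor that depends only on $W$ and ε. That factor is doubly exponential in a power of $W/\varepsilon$.

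## 7 The chance constraint under general forecasts

Theorem 6.1 needs some restriction on the forecast.

**Proposition 7.1.** *There is an $\varepsilon>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the guarantee of Theorem 6.1 for all forecasts satisfying Assumption 4.1. This holds even when $T=W=1$ and the scenarios are listed explicitly.*

The number of scenarios can still be controlled. Sample one tree with $B$ equal blocks and $n$ children per node, and solve

$$\min\{c\cdot x:\ \text{some tree plan has }G\le\varepsilon/4\text{ on at least a fraction }1-\delta-\varepsilon/2\text{ of the leaves}\}. \tag{12}$$

This mixed-integer program has one binary variable per leaf. It is a tree version of the sample-based RSPP of [13].

**Theorem 7.2.** *Under Assumption 4.1, let $B=\lceil8W^2\varepsilon^{-2}\ln(2I)\rceil$. There is a choice of $n$, polynomial in $I$, $S$, $\log(2+LU)$, $W/\varepsilon$ and $1/\beta$, for which the following holds with probability at least $1-\beta$. The solution $\hat x$ of (12) costs at most $z^*$ and admits a routing rule with $\mathbb P(G\le\varepsilon)\ge1-\delta-\varepsilon$. In each interval this rule minimizes a weighted sum of the current abandonment rates, and it sets the weights only $B$ times a day.*

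For fixed $W$, ε and β, the tree size $n^B$ is quasi-polynomial and has no explicit dependence on $T$.

## 8 Discussion

The proofs of Theorems 5.1, 5.2 and 7.2 use little about the network. They remain valid when the sets $Y_t(x)$ are random and $\mathcal F_t$-measurable, provided (2) holds with a deterministic $L$. They therefore cover bounded random service rates and attendance that are observed as the day unfolds, two further sources of uncertainty raised in [13].

The worst-case tree sizes are far too large for direct use, and we do not claim that their dependence on ε is optimal. Three questions remain open here. Do polynomially many scenarios suffice in Theorem 7.2? Is there a polynomial scheme when different classes concentrate their calls in different short periods? Can the guarantees be extended to include queueing noise?

---

# E-companion

## EC1 Proofs

We begin with three lemmas on a binary tree with a marked leaf. Let $\mathcal H_b$ be generated by the marked day's history through block $b$. Let $\mathcal G_b$ be generated by the whole tree and the first $b$ branch choices of the marked path. For $t$ in block $b$,

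$$\mathcal H_{b-1}\subseteq\mathcal F_t\subseteq\mathcal H_b\subseteq\mathcal G_b.$$

For a bounded vector-valued function $p$ of the marked day, write

$$p_b=\mathbb E[p\mid\mathcal H_b],\qquad\hat p_b=\mathbb E[p\mid\mathcal G_b].$$

Thus $\hat p_b$ is the average of $p$ over the leaves below the marked level-$b$ node, and $(\hat p_b)$ is a martingale.

**Lemma EC1.1.** *For every seminorm and every $q\ge1$,*

$$\mathbb E\|\hat p_b-p_{b-1}\|^q\le2^q\,\mathbb E\|\hat p_b-\hat p_{b-1}\|^q.$$

**Proof:** Let $\hat p_b'$ be the average below the sibling of the marked level-$b$ node. Given $\mathcal H_{b-1}$, the vectors $\hat p_b$ and $\hat p_b'$ are independent, and each has mean $p_{b-1}$. Jensen's inequality gives

$$\mathbb E\|\hat p_b-p_{b-1}\|^q\le\mathbb E\|\hat p_b-\hat p_b'\|^q.$$

Since $\hat p_{b-1}=(\hat p_b+\hat p_b')/2$, we have $\hat p_b-\hat p_b'=2(\hat p_b-\hat p_{b-1})$. ∎

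**Lemma EC1.2.** *If $p\in[0,D]^I$ and $\mathbb E\|p\|_1=1$, then*

$$\sum_{b=1}^B\mathbb E\|\hat p_b-\hat p_{b-1}\|_1\le\sqrt{2B\ln(DI)}.$$

**Proof:** Each $\hat p_b$ is a probability density with respect to the product of $\mathbb P$ and counting measure on the classes. Put $h_b=\mathbb E\sum_i\hat p_{b,i}\ln\hat p_{b,i}$. By the martingale property, the relative entropy of $\hat p_b$ with respect to $\hat p_{b-1}$ is $h_b-h_{b-1}$. Pinsker's inequality gives

$$\mathbb E\|\hat p_b-\hat p_{b-1}\|_1\le\sqrt{2(h_b-h_{b-1})}.$$

We have $h_B\le\ln D$. By Jensen's inequality, $h_0\ge\sum_i\mathbb Ep_i\ln\mathbb Ep_i\ge-\ln I$. Now sum over $b$ and apply Cauchy–Schwarz. ∎

**Lemma EC1.3.** *Let $p$ be as in Lemma EC1.2, and let $\theta_{it}\in[0,1]$ be $\mathcal F_t$-measurable. For any tree plan chosen as a measurable function of $\mathcal T$, and its average (7),*

$$\mathbb E\,\frac1T\sum_{i,t}p_i\theta_{it}(y_{it}^{\mathcal T}-\bar y_{it})\le4W\sqrt{\frac{2\ln(DI)}B}.$$

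**Proof:** Let $t$ be in block $b$ and put $Z_{it}=\theta_{it}(y_{it}^{\mathcal T}-\bar y_{it})$. The vector $Z_t$ is $\mathcal G_b$-measurable, with $\|Z_t\|_\infty\le W$ and $\mathbb E[Z_t\mid\mathcal F_t]=0$. Hence

$$\mathbb E[p\cdot Z_t]=\mathbb E[\hat p_b\cdot Z_t]=\mathbb E[(\hat p_b-p_{b-1})\cdot Z_t]\le W\,\mathbb E\|\hat p_b-p_{b-1}\|_1.$$

Each block contains at most $2T/B$ intervals. Sum over $t$ and apply the two preceding lemmas. ∎

**Proof of Theorem 5.1:** Take any routing rule, cap it at $W$, and apply it at every node with one common random seed. This gives a tree plan, and each leaf has the law of the real day. Therefore $f(x,\tau)\le\tau+\mathbb E(G-\tau)^+/\delta$. Since $|G|\le W$, the right side is minimized at some $|\tau|\le W$. This proves the first claim.

For the second claim, let $\bar X_i$ and $\bar G$ refer to the averaged rule. They are functions of the marked day alone. Let $X_i^{\mathcal T}$ and $G^{\mathcal T}$ refer to the tree plan on that day. Put $\theta_{it}=1\{\Lambda_{it}>\bar y_{it}\}$. Convexity of the positive part gives

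$$\bar X_i\le X_i^{\mathcal T}+\frac1T\sum_t\theta_{it}(y_{it}^{\mathcal T}-\bar y_{it}). \tag{EC1}$$

There is a function ζ of $\bar G$ with $0\le\zeta\le1/\delta$, $\mathbb E\zeta=1$ and $\mathrm{CVaR}_\delta(\bar G)=\mathbb E[\zeta\bar G]$. It equals $1/\delta$ above the $(1-\delta)$-quantile and 0 below it, and takes an intermediate value at the quantile if necessary.

Let $i^*$ be the first class attaining $\bar G$, and set $p_i=\zeta\,1\{i=i^*\}$. Multiply (EC1) by $p_i$, sum over $i$, and apply Lemma EC1.3 with $D=1/\delta$:

$$\mathrm{CVaR}_\delta(\bar G)\le\mathbb E[\zeta G^{\mathcal T}]+4W\sqrt{2\ln(I/\delta)/B}.$$

Finally, $\mathbb E[\zeta G^{\mathcal T}]\le\tau+\mathbb E(G^{\mathcal T}-\tau)^+/\delta=f(x,\tau)$. ∎

**Proof of Theorem 5.2:** Take $B=\lceil512W^2\varepsilon^{-2}\ln(I/\delta)\rceil$. The error term in Theorem 5.1 is then at most $\varepsilon/4$.

The function $F$ takes values in an interval of length $2W/\delta$. It is $(1/\delta)$-Lipschitz in τ and, by (2), $(L/\delta)$-Lipschitz in $x$. Apply Hoeffding's inequality on a grid in $(x,\tau)$. For

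$$M=O\Big(\frac{W^2}{\delta^2\varepsilon^2}\Big[S\ln\Big(2+\frac{LU}{\delta\varepsilon}\Big)+\ln\frac W{\delta\varepsilon\beta}\Big]\Big),$$

with probability at least $1-\beta$ the average in (8) is within $\varepsilon/4$ of $f$ everywhere.

Work on that event. By Theorem 5.1, every $x$ feasible for (5) is feasible for (8) with some τ, so $c\cdot\hat x\le z^{\rm C}$. Also $f(\hat x,\hat\tau)\le\varepsilon/2$, so the averaged rule has CVaR at most $3\varepsilon/4$.

Let $\tilde y_t$ be the mean of $R$ independent draws of $y_t^{\mathcal T}$ given $\mathcal F_t$. Hoeffding's maximal inequality gives

$$\mathbb E\|\tilde y_t-\bar y_t\|_\infty\le W\sqrt{\ln(2I)/(2R)}. \tag{EC2}$$

Replacing $\bar y$ by $\tilde y$ changes $G$ by at most this amount in $L^1$. It changes the CVaR by at most $1/\delta$ times as much. With $R=\lceil8W^2\ln(2I)/(\delta\varepsilon)^2\rceil$, the change is at most $\varepsilon/4$. Since $2^B=(I/\delta)^{O(W^2/\varepsilon^2)}$, the size and time bounds follow. ∎

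**Proof of Theorem 6.1:** Besides Gaussian concentration and the Gaussian Poincaré inequality, we use two published facts.

- *Sudakov's inequality* [17]. If $k$ vectors are pairwise at least $r$ apart, then $\mathbb E\max\gamma\cdot\xi\ge c_0r\sqrt{\ln k}$, where the maximum is over these vectors and $c_0>0$ is universal.
- *Talagrand's inequality in triangular form* [24]. If a Borel set $\mathcal S$ has Gaussian measure at least $e^{-\kappa}$, there is a map Ψ such that $\Psi_l(\xi)$ depends only on $\xi_1,\dots,\xi_l$, $\Psi(\xi)\in\mathcal S$ almost surely, and $\mathbb E|\Psi(\xi)-\xi|^2\le2\kappa$. Here Ψ is the Knothe–Rosenblatt map onto the conditioned measure. The bound follows from the one-dimensional inequality and the chain rule for relative entropy.

Put $\kappa=-\ln(1-\delta-\varepsilon/4)$, which is less than 1. Also put

$$r=\frac{\varepsilon}{96K},\qquad\rho=\frac{r^2}{W^2},\qquad h(x)=\mathbb EH(x;\mathcal T).$$

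We view $G^+$ as a maximum over $I+1$ classes, one of which has no demand.

*Step 1: choosing the blocks.* By (10), each $\lambda_{it}$ lies in $[0,W]$, and $\max_{i,t}|\gamma_{it}\cdot\xi|\le W$ with probability at least 7/8. It follows that $|\gamma_{it}|\le W$. The maximum has median at most $W$ and, by the Poincaré inequality, variance at most $W^2$. Its mean is therefore at most $2W$.

Greedily select a maximal $r$-separated subset of the vectors $\gamma_{it}$. By Sudakov's inequality it has $k\le\exp(O(W^2/r^2))$ members. Let Π be the orthogonal projection onto their span. Then $\operatorname{tr}\Pi\le k$ and $|\gamma_{it}-\Pi\gamma_{it}|\le r$ for all $i,t$.

Write each $\xi_l$ as a normalized sum of $\lceil2/\rho\rceil$ independent standard normals. The router can sample these from their conditional law when it observes $\xi_l$. This embeds the vectors $\gamma_{it}$ isometrically in a larger space and makes each diagonal entry of Π at most $\rho/2$. We keep the same notation.

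List the coordinates and intervals chronologically: the first $d_1$ coordinates, then interval 1, then the next $d_2-d_1$ coordinates, and so on. Cut the list whenever the sum of $\Pi_{ll}$ since the previous cut exceeds $\rho/2$. This makes at most $2k/\rho$ cuts. Let $B$ be the least even integer with

$$B\ge4k/\rho\qquad\text{and}\qquad4W\sqrt{2\ln(I+1)/B}\le\frac{\varepsilon}{12K}.$$

Also cut after every $2T/B$ intervals, and add empty blocks until there are exactly $B$. Lemmas EC1.1–EC1.3 apply to these blocks. If $P_b$ projects onto the coordinates of block $b$, then

$$\|P_b\Pi\|_{\rm op}^2\le\operatorname{tr}(P_b\Pi)\le\rho. \tag{EC3}$$

*Step 2: feasible schedules have $h(x)\le\kappa$.* Take a rule feasible for (4) and cap it at $W$. By (10), it still succeeds with probability at least $e^{-\kappa}$. Fix its random seed so that this remains true. Call the resulting rule π and its success set $\mathcal S$.

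With Ψ as above, $u=\Psi(\xi)-\xi$ and $y=\pi(\Psi(\xi))$ define a tree plan. Almost surely $G^+(\xi+u,y)=0$ at every leaf. Hence $h(x)\le\frac12\mathbb E|u|^2\le\kappa$.

*Step 3: choosing the schedule.* The function $G^+$ is $W$-Lipschitz in ξ. Thus $H(x;\mathcal T)$ is $KW$-Lipschitz in the independent normals that define the tree. By (2), it is $KL$-Lipschitz in $x$. Gaussian concentration on a grid shows that

$$M=O\big(K^2W^2\varepsilon^{-2}[S\ln(2+KLU/\varepsilon)+\ln(1/\beta)]\big)$$

trees estimate $h$ uniformly to within $\varepsilon/8$, with probability at least $1-\beta$.

Minimize $c\cdot x$ subject to the sample average of $H$ being at most $\kappa+\varepsilon/8$. This is a convex program of polynomial size. On the event just described, its solution satisfies

$$c\cdot\hat x\le z^*,\qquad h(\hat x)\le\kappa+\varepsilon/4<2.$$

Let $(y^{\mathcal T},u^{\mathcal T})$ be the optimal plan for $\hat x$ on a fresh tree, read along the marked path. In particular, $\mathbb E|u^{\mathcal T}|^2\le4$.

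*Step 4: averaging.* Define $\bar y$ by (7), and let $\bar u_l=\mathbb E[u_l^{\mathcal T}\mid\xi_1,\dots,\xi_{l-1}]$. Note that $\bar u_l$ does not depend on $\xi_l$.

Let $i^*$ be the first class attaining $G^+(\xi+\bar u,\bar y)$, and put

$$\theta_{it}=1\{\Lambda_{it}(\xi+\bar u)>\bar y_{it}\},\qquad g=\frac1T\sum_t(\theta_{i^*t}-\alpha_{i^*})\gamma_{i^*t}.$$

These are functions of the marked day, and $\theta_{it}$ is $\mathcal F_t$-measurable. Also $|g|\le W$ and $|g-\Pi g|\le r$. By convexity,

$$G^+(\xi+\bar u,\bar y)\le G^+(\xi+u^{\mathcal T},y^{\mathcal T})+\frac1T\sum_t\theta_{i^*t}(y^{\mathcal T}_{i^*t}-\bar y_{i^*t})+g\cdot(\bar u-u^{\mathcal T}). \tag{EC4}$$

Apply Lemma EC1.3 with $p_i=1\{i=i^*\}$ and $I+1$ classes. It bounds the mean of the middle term by $\varepsilon/(12K)$.

For the last term, $P_b(\bar u-u^{\mathcal T})$ is $\mathcal G_b$-measurable and has mean zero given $\mathcal H_{b-1}$. Moreover, $\mathbb E|\bar u-u^{\mathcal T}|^2\le4$. Therefore

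$$\mathbb E[g\cdot(\bar u-u^{\mathcal T})]=\sum_b\mathbb E[(\hat g_b-g_{b-1})\cdot P_b(\bar u-u^{\mathcal T})]\le2\Big(\sum_b\mathbb E|P_b(\hat g_b-g_{b-1})|^2\Big)^{1/2}.$$

Let $m_b=\hat g_b-\hat g_{b-1}$. Orthogonality of martingale increments gives $\sum_b\mathbb E|m_b|^2\le W^2$ and $\sum_b\mathbb E|m_b-\Pi m_b|^2\le r^2$. By Lemma EC1.1 with $q=2$, and then (EC3),

$$\sum_b\mathbb E|P_b(\hat g_b-g_{b-1})|^2\le4\sum_b\mathbb E|P_bm_b|^2\le8(\rho W^2+r^2)=16r^2.$$

The last term of (EC4) thus has mean at most $8r=\varepsilon/(12K)$.

Now replace each conditional expectation by a mean of $R$ independent conditional samples, obtaining $\tilde u$ and $\tilde y$. Then

$$\mathbb E|\tilde u|^2\le\mathbb E|u^{\mathcal T}|^2,\qquad\mathbb E|\tilde u-\bar u|^2\le4/R.$$

Together with (EC2), this shows that $R=O(K^2W^2\varepsilon^{-2}\ln(2I))$ samples change $\mathbb EG^+$ by at most $\varepsilon/(12K)$. Adding the three errors gives

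$$\mathbb E\Big[KG^+(\xi+\tilde u,\tilde y)+\tfrac12|\tilde u|^2\Big]\le h(\hat x)+\frac\varepsilon4\le\kappa+\frac\varepsilon2. \tag{EC5}$$

*Step 5: removing the shift.* Let η be the standard normal vector of the real day. The router computes successively

$$\xi_l=\eta_l-\tilde u_l(\xi_1,\dots,\xi_{l-1})$$

and uses the decision $\tilde y_t(\xi)$. This rule is non-anticipative and takes values in $Y_t(\hat x)$.

Fix the sampling seeds. The map $\xi\mapsto\xi+\tilde u(\xi)$ is then a bijection that preserves Lebesgue measure, because it translates each coordinate by a function of the earlier ones. Changing variables and averaging over the seeds gives

$$\mathbb E\,e^{-KG^+(\eta,\tilde y)}=\mathbb E\exp\Big(-KG^+(\xi+\tilde u,\tilde y)-\tilde u\cdot\xi-\tfrac12|\tilde u|^2\Big),$$

where ξ is standard normal on the right. There $\tilde u_l$ is independent of $\xi_l$, so $\mathbb E[\tilde u\cdot\xi]=0$. By Jensen's inequality and (EC5), the right side is at least

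$$e^{-\kappa-\varepsilon/2}\ge1-\delta-3\varepsilon/4.$$

By the choice of $K$, we have $e^{-KG^+}\le1\{G\le\varepsilon\}+\varepsilon/4$. Hence $\mathbb P(G\le\varepsilon)\ge1-\delta-\varepsilon$ on the real day.

Finally, $B=O(K^2W^2\varepsilon^{-2}\ln(I+1))+\exp(O(K^2W^2/\varepsilon^2))$. For fixed $W$ and ε, every tree therefore has polynomial size, and the rule solves polynomially many tree problems. ∎

**Proof of Proposition 7.1:** By [2], there is an $\varepsilon_0>0$ for which the following is NP-hard. Given a cubic graph on $n$ vertices and an integer $k$, distinguish a maximum cut of at least $k$ from one of at most $k-\varepsilon_0n$.

For each vertex $v$, create two pools $v^0,v^1$, each with its own unit-cost shift. Create one class served by both pools, whose rate is always 1. Create also one dedicated class for each pool. Take $U=2$, unit service rates and $\alpha=0$.

With probability 1/2, no dedicated class has demand. Otherwise, choose one of the $3n$ ordered adjacent pairs $(v,w)$ uniformly, and give rate 1 to the dedicated classes of $v^0$ and $w^1$. Set $1-\delta=1/2+k/(6n)$. A cut of size at least $k$ gives $z^*\le n$, by placing one agent on each vertex's side of the cut.

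Conversely, suppose $x$ costs at most $n$ and achieves $\mathbb P(G\le\varepsilon)\ge1-\delta-\varepsilon$, where $\varepsilon<1/2$. Then each vertex has at least $1-\varepsilon$ agents. Call a pool *full* if it has at least $1-\varepsilon$ agents. If $m$ vertices have two full pools, then $(n+m)(1-\varepsilon)\le n$, so $m\le2\varepsilon n$.

At least $k-6\varepsilon n$ ordered pairs $(v,w)$ have both $v^0$ and $w^1$ full. At most $6m$ of them involve a vertex with two full pools. Assign each vertex with exactly one full pool to that pool's side. The remaining pairs are then distinct cut edges, so the cut has size at least $k-18\varepsilon n$. For $\varepsilon<\varepsilon_0/18$, testing whether the returned schedule costs at most $n$ distinguishes the two cases. ∎

For the last theorem, call a plan *look-ahead* if its decisions in block $b$ lie in $Y_t(x)$ and are $\mathcal H_b$-measurable.

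**Lemma EC1.4.** *Assume bounded peaks and $B$ equal blocks. For every look-ahead plan $y'$ there is a routing rule $y$, of the form described in Theorem 7.2, such that on every day*

$$G(y)\le G(y')+W\sqrt{2\ln(2I)/B}.$$

**Proof:** Let $w=W/B$, and define

$$D_{b,i}=\frac1T\sum_{t\text{ in block }b}\big[(\Lambda_{it}-y_{it})^+-(\Lambda_{it}-y'_{it})^+\big]\in[-w,w].$$

This quantity is known at the end of block $b$. For a parameter $\eta>0$, let $q_b$ be the probability vector with $q_{b,i}\propto\exp(\eta\sum_{b'<b}D_{b',i})$.

Throughout block $b$, choose $y_t\in Y_t(x)$ to minimize $\sum_iq_{b,i}(\Lambda_{it}-y_{it})^+$. Since $y'_t$ is among the choices, $q_b\cdot D_b\le0$. Hoeffding's lemma gives $\sum_iq_{b,i}e^{\eta D_{b,i}}\le e^{\eta^2w^2/2}$. Multiplying these inequalities over the blocks yields

$$\max_i\sum_bD_{b,i}\le\frac{\ln(2I)}\eta+\frac{B\eta w^2}2.$$

Optimizing over η proves the claim. ∎

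**Proof of Theorem 7.2:** Put $e=\varepsilon/8$. Take a grid of mesh at most $e/L$ in $[0,U]^S$, including the endpoints. Let $x^+$ denote $x$ rounded up to this grid.

Round each block's contribution to each $X_i$ up to a multiple of $e/B$. The rounded daily totals $Z_i$ satisfy $X_i\le Z_i\le X_i+e$. For a grid schedule $x$ and a threshold $a\in\{e,3e\}$, let $V(x,a)$ be the largest probability of $\{\max_iZ_i\le a\}$ over look-ahead plans. Let $\hat V(x,a)$ be the largest fraction of leaves with this property over tree plans.

Both are computed by backward induction on the rounded partial sum $z$. We have $V_B(x,a,z)=1\{\max_iz_i\le a\}$ and

$$V_{b-1}(x,a,z)=\mathbb E\Big[\max_{\Delta\in\mathcal D_b(x)}V_b(x,a,z+\Delta)\,\Big|\,\mathcal H_{b-1}\Big],$$

where $\mathcal D_b(x)$ is the finite set of rounded contributions attainable given the rates in block $b$. The recursion for $\hat V_b$ replaces the conditional expectation by the average over the $n$ children.

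At each level, the number of possible triples $(x,a,z)$ is at most Γ, where

$$\ln\Gamma=O\big(S\ln(2+LU/\varepsilon)+I\ln(2+WB/\varepsilon)\big).$$

Let $E_b$ be the expected maximum of $|\hat V_b-V_b|$ over these triples at a given level-$b$ node. Compare each child's estimate with its true value, and then apply Hoeffding's maximal inequality to the $n$ independent children. This gives

$$E_{b-1}\le E_b+\sqrt{\ln(2\Gamma)/(2n)},\qquad E_B=0.$$

Take $n=\lceil2B^2\ln(2\Gamma)/(\beta\varepsilon)^2\rceil$, so that $E_0\le\beta\varepsilon/2$. By Markov's inequality, with probability at least $1-\beta$ we have $|\hat V(x,a)-V(x,a)|\le\varepsilon/2$ for all grid schedules and both thresholds. Work on this event.

If $x$ is feasible for (4), then $V(x^+,e)\ge1-\delta$, and so $\hat V(x^+,e)\ge1-\delta-\varepsilon/2$. By (2), $x$ has a tree plan with $G\le2e=\varepsilon/4$ on that fraction of the leaves. Thus $x$ is feasible for (12), and $c\cdot\hat x\le z^*$.

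Conversely, feasibility of $\hat x$ for (12) gives $\hat V(\hat x^+,3e)\ge1-\delta-\varepsilon/2$. Hence $V(\hat x^+,3e)\ge1-\delta-\varepsilon$. By (2), $\hat x$ has a look-ahead plan with $G\le4e=\varepsilon/2$ with at least this probability. Lemma EC1.4 turns that plan into a routing rule of the required form and increases $G$ by at most $\varepsilon/2$. ∎
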